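# Approximate Stability in Distance Preservation Games on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical distance preservation game, agents occupy distinct vertices of an $n$-vertex graph, and each agent has ideal distances from at most $\Delta$ others. Jump stable and swap stable allocations need not exist. We prove that every such game has an allocation that is both jump and swap stable *up to $O(\Delta^{2/3}\log^{1/3}n)$ agents*: in every deviation, some deviator gains no more than that many of her relationships could account for. This is a vanishing fraction of $\Delta$ when $\Delta/\log n\to\infty$. The theorem assumes nothing about the graph or the preferences, and it holds for arbitrary additive pairwise externalities. We prove lower bounds of $\Omega(\sqrt{\Delta\log n})$ for jumps, when $\log n\le\Delta\le\sqrt n$, and of $\Omega(\sqrt\Delta)$ for swaps. On graphs of bounded neighborhood diversity we attain the exponent $1/2$, up to a logarithmic factor. Finally, deciding whether an exactly jump stable or swap stable allocation exists is NP-complete, as conjectured by Deligkas, Eiben, Goldsmith, Knop, and Schierreich, and finding the allocations that our theorem guarantees is PPAD-hard.

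## 1 Introduction

Suppose that you are drawing the floor plan of a large trade fair. Every exhibitor has opinions about many others: suppliers should be next door, customers a short walk away, and rivals in another hall. These opinions are rarely mutual, since a start-up wants to be beside the market leader who would rather avoid it. You cannot please everybody. You would settle for a plan in which nobody gains much by moving to a vacant booth, and no two exhibitors both gain much by trading booths. Is there always such a plan?

Deligkas et al. [14] model such problems as *graphical distance preservation games*, a discrete version of the games of Aziz et al. [2]. They show that jump stability can fail with two agents and swap stability with three. Existence is restored if the preferences are symmetric or acyclic. Related models behave similarly, and their existence theorems restrict the preferences, the graph, or the permitted deviations.

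This leaves open how unstable an unrestricted game can be. The known counterexamples are tiny, and each deviation in them is driven by one or two relationships. It is conceivable that in a large game every allocation has a deviation supported by a constant fraction of the deviators' relationships. We show that this cannot happen once the agents have more than logarithmically many relationships.

### 1.1 Our Contribution

When an agent moves from vertex $u$ to vertex $v$, each of her relationships changes her cost by at most $\operatorname{dist}(u,v)$. We call an allocation jump or swap stable *up to $r$ agents* if it has this property once gains of at most $r\cdot\operatorname{dist}(u,v)$ are ignored. Let $M_a$ be the set of agents that $a$ cares about, let $\Delta=\max_a|M_a|$, and let $n$ be the number of vertices. The value $r=\Delta$ is trivial. To our knowledge, no guarantee of smaller order was known for general preferences and graphs.

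Our main result (Theorem 1) is that, for every $\varepsilon\in(0,1]$, every game has an allocation that is simultaneously jump and swap stable, for each agent $a$, up to
$$\varepsilon|M_a|+O(\varepsilon^{-2}\log n)$$
agents. Moreover, the envy that exceeds this tolerance is acyclic. Optimizing $\varepsilon$ gives $O(\Delta^{2/3}\log^{1/3}n)$ (Corollary 1). The proof uses only that costs are sums of pairwise terms. It therefore also covers "at least" and "at most" distances, topological distance games, and seat arrangement.

On graphs of bounded neighborhood diversity, we improve the bound to $O(\sqrt{\Delta\log k})$ for $k$ agents. The same bound holds on paths and cycles if gains are measured against the diameter (Theorem 2 and Corollary 2).

Next, we prove lower bounds. For jumps, $\Omega(\sqrt{\Delta\log n})$ agents can be necessary when $\log n\le\Delta\le\sqrt n$ (Theorem 3). Hence, for small fixed $\varepsilon$, the number of relationships per agent needed to guarantee stability up to an $\varepsilon$-fraction of them is $\Theta(\log n)$. On complete bipartite graphs, $\Omega(\sqrt\Delta)$ agents can be necessary for each of the two notions (Theorem 4). The exponent $1/2$ is thus optimal for bounded neighborhood diversity. For general graphs, we do not close the gap between $1/2$ and $2/3$.

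Lastly, we study computation. We confirm the conjecture of [14] that deciding exact jump stability and deciding exact swap stability are NP-complete (Theorem 5). We also show that finding the allocation of Theorem 1 is PPAD-hard for a constant $\varepsilon$ (Theorem 6).

The main difficulty is that a vertex holds only one agent. The usual route to approximate pure equilibria is to find a mixed equilibrium and let the agents sample from it independently. Here, sampling can put a constant fraction of the agents into collisions, and it leaves desirable vertices empty. Correlated sampling also fails: a fractional allocation supported on one long cycle has just two roundings, and they differ at every agent.

We instead let the agents "eat" vertices according to a self-fulfilling forecast of their costs, and we stop them slightly early. The slack this creates lets us fill *every* contested vertex while preserving all forecasts. The few unplaced agents then choose last, and no repair step is needed.

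### 1.2 Related Work

Potential functions give stability under symmetric preferences in distance preservation games [2, 14], seat arrangement [9], topological distance games [11], and housing markets with peer effects [8]. Other positive results permit only swaps between neighbors [3], assume anonymous preferences [15], or let the designer choose the graph [17]. Our relaxation is in the spirit of envy-freeness up to a few items under externalities [4].

The closest existence results are those of Kalai [20] for large games and of Azrieli and Shmaya [5] for *Lipschitz games*. They use independent sampling, so they need the players' choices to be mutually unconstrained. Theorem 1 is a counterpart, for additive externalities, in which no two players may choose the same action. Both of our lower bounds build on the mass matching-pennies examples of [5].

Assignment with pairwise externalities goes back to Koopmans and Beckmann [21], who showed that prices may fail to support any assignment. Stable matchings with externalities are known to exist in continuum models [19]. Li et al. [24] use discrepancy theory for approximately envy-free partitions into equal groups. There, all groups are alike, so the uniform fractional solution can be rounded and no fixed point is needed.

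Our fractional solution is based on the probabilistic serial rule of Bogomolnaia and Moulin [10], described through expiration times as in [12]. Matchings can be rounded with concentration if a small fraction of the vertices on both sides may stay unmatched [1, 13]. We cannot afford to leave a single contested vertex empty. For this we use Bansal's *sub-isotropic rounding* [6], which builds on [7].

## 2 The Model

A *distance preservation game* consists of a set $A$ of $k$ agents and a connected graph, the *topology*, whose vertex set $V$ has size $n\ge\max\{k,2\}$. Every agent $a$ has a *relationship set* $M_a\subseteq A\setminus\{a\}$ and a positive integer *ideal distance* $d_a(b)$ for each $b\in M_a$. We write $\Delta=\max_a|M_a|$. An *allocation* is an injective map $\pi\colon A\to V$, and
$$\operatorname{cost}(a,\pi)=\sum_{b\in M_a}\bigl|d_a(b)-\operatorname{dist}(\pi(a),\pi(b))\bigr|.$$

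We prove the main theorem for a larger class. In a *pairwise allocation game*,
$$\operatorname{cost}(a,\pi)=c_a(\pi(a))+\sum_{b\in M_a}c_{ab}(\pi(a),\pi(b)),$$
where $c_a\colon V\to\mathbb R$ and $c_{ab}\colon V\times V\to\mathbb R$ are arbitrary. A *scale* consists of positive numbers $\lambda_a(u,v)$, for $u\ne v$, such that for all $b\in M_a$ and $w\in V$,
$$|c_{ab}(u,w)-c_{ab}(v,w)|\le\lambda_a(u,v)\qquad\text{and}\qquad|c_{ab}(u,v)-c_{ab}(v,u)|\le\lambda_a(u,v).$$
Thus $\lambda_a(u,v)$ bounds what one relationship contributes to a move from $u$ to $v$.

For distance preservation games we use the scale $\operatorname{dist}(u,v)$ unless we say otherwise. It is a scale by the triangle inequality. The same holds for the "at most" cost $\max\{0,\operatorname{dist}-d_a(b)\}$ and the "at least" cost $\max\{0,d_a(b)-\operatorname{dist}\}$. Seat arrangement and topological distance games have scale $1$ when utilities lie in $[-1,1]$ and distance factors lie in $[0,1]$.

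Fix an allocation $\pi$, an agent $a$, and a vertex $v\neq\pi(a)$. Agent $a$ *moves* to $v$ by jumping there if $v$ is empty, and by swapping with its occupant otherwise. Let $\operatorname{gain}_a(v)$ be the resulting decrease in her cost.

**Definition 1.** Let $r=(r_a)_{a\in A}$ be nonnegative. Agent $a$ *$r$-prefers* $v$ if $\operatorname{gain}_a(v)>r_a\lambda_a(\pi(a),v)$. She *$r$-envies* $b$ if she $r$-prefers $\pi(b)$. The allocation is

- *jump stable up to $r$ agents* if nobody $r$-prefers an empty vertex;
- *swap stable up to $r$ agents* if no two agents $r$-envy each other;
- *stable up to $r$ agents* if it is jump stable up to $r$ agents and the $r$-envy relation is acyclic.

A single number $r$ means the same value for every agent. The third notion implies the first two, and for $r=0$ the first two are the exact notions of [14]. To establish the third, it suffices to order the agents so that nobody $r$-prefers an empty vertex or the location of a later agent.

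We will handle jumps and swaps together. Let
$$C_a(v)=c_a(v)+\sum_{b\in M_a}c_{ab}(v,\pi(b)).$$

**Observation 1.** *If $u=\pi(a)$ and $v\ne u$, then $\operatorname{gain}_a(v)\le C_a(u)-C_a(v)+2\lambda_a(u,v)$.*

*Proof.* The gain equals $C_a(u)-C_a(v)$ unless $v=\pi(b)$ for some $b\in M_a$. In that case there is an extra term $c_{ab}(v,v)-c_{ab}(v,u)$. Both of these values are within $\lambda_a(u,v)$ of $c_{ab}(u,v)$. ∎

The following example shows why we ask for acyclic envy rather than for no envy.

**Example 1.** Let the topology be a star with $n=k\ge3$, and let everyone want distance $1$ from everyone else. In any allocation, an agent on a leaf gains $\Delta-1$ by moving one step to the center. So $r$-envy is unavoidable for every $r<\Delta-1$.

## 3 Existence

This section proves our main result.

**Theorem 1.** *For every pairwise allocation game, every scale, and every $\varepsilon\in(0,1]$, there is an allocation that is stable up to $r$ agents, where*
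$$r_a=\varepsilon|M_a|+700\,\varepsilon^{-2}\ln n .$$

We first construct a fractional plan, then show how to round it, and then combine the two steps.

### 3.1 A Self-Fulfilling Plan

For $x\in[0,1]^{A\times V}$, the *load* of a vertex $v$ is $\ell_v=\sum_a x_{av}$, and $v$ is *full* if $\ell_v=1$. The *forecast* of agent $a$ for vertex $v$ is
$$\widehat C_a(v)=c_a(v)+\sum_{b\in M_a}\sum_{w\in V}c_{ab}(v,w)\,x_{bw}.$$

Imagine that until time $\tau$, every agent eats at unit speed from the available vertex with her lowest forecast, and that vertex $v$ is available until time $t_v$. The next lemma finds a matrix $x$ whose forecasts lead the agents to eat exactly $x$.

**Lemma 1.** *For every $\tau\in(0,1]$ there are $x\in[0,1]^{A\times V}$ and $t\in[0,\tau]^V$ such that:*

1. *every row of $x$ sums to $\tau$, and every load is at most $1$;*
2. *if $x_{au}>0$ and $\widehat C_a(v)<\widehat C_a(u)$, then $t_v<t_u$ and $v$ is full.*

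*Proof.* Consider pairs $(t,\sigma)$, where $t\in[0,\tau]^V$ and each $\sigma_a$ is a probability distribution over strict rankings $\succ$ of $V$. These pairs form a compact convex set. Define
$$x_{av}=\sum_{\succ}\sigma_a(\succ)\,\max\Bigl\{0,\;t_v-\max_{w\succ v}t_w\Bigr\},$$
where an empty maximum is $0$. The matrix $x$, the loads, and the forecasts depend continuously on $(t,\sigma)$. For each ranking, the sum over $v$ telescopes. Hence every row of $x$ sums to $\max_v t_v$.

Call a ranking *correct for $a$* if $v\succ u$ implies $\widehat C_a(v)\le\widehat C_a(u)$. Map $(t,\sigma)$ to the set of all $(t',\sigma')$ such that $t'_v$ is the point of $[0,\tau]$ nearest to $t_v+1-\ell_v$, and each $\sigma'_a$ is supported on rankings that are correct for $a$. This set is nonempty and convex. The correspondence has a closed graph, because correctness is defined by weak inequalities between continuous functions. By Kakutani's theorem, it has a fixed point $(t,\sigma)$.

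At the fixed point, $\ell_v>1$ would force $t_v=0$, which gives $\ell_v=0$. So all loads are at most $1$. Similarly, $\ell_v<1$ forces $t_v=\tau$. If $\max_v t_v<\tau$, then all vertices are full, and $n=\sum_v\ell_v=k\max_v t_v<k$, a contradiction. This proves (1).

Suppose that $x_{au}>0$. Some ranking in the support of $\sigma_a$ then has $t_u>\max_{w\succ u}t_w$. This ranking is correct, so $\widehat C_a(v)<\widehat C_a(u)$ implies $v\succ u$. Thus $t_v<t_u\le\tau$, and $v$ is full. ∎

### 3.2 Rounding

Let $E$ be a finite set, let $K\subseteq[0,1]^E$ be compact, and let $\beta\ge1$. We do not require $K$ to be convex. A point $z\in K$ is *$\beta$-flexible* if there are a nonempty set $F\subseteq E$ and a linear space $W$ of vectors supported on $F$ such that $\dim W\ge|F|/\beta$ and $z+y\in K$ for all sufficiently short $y\in W$. For a vector $f$, we write $|f|$ for its entrywise absolute value.

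The next lemma is an existential form of Bansal's rounding theorem [6]. We include a short proof. It uses his variance correction inside an exponential potential, in the manner of deterministic discrepancy minimization [23].

**Lemma 2.** *Let $x\in K$, let $f_1,\dots,f_m\in[-1,1]^E$, and let $\eta\in(0,1]$. There is a point $z\in K$ that is not $\beta$-flexible and satisfies, for every $j$,*
$$\langle f_j,z-x\rangle\le\eta\,\langle|f_j|,x\rangle+\frac{3\beta}{\eta}\ln(m+1).$$

*Proof.* Let $f_0$ be the all-ones vector, and let $\alpha=\eta/(3\beta)$. For $j=0,\dots,m$, define
$$g_j(z)=\langle f_j,z-x\rangle+\eta\sum_{e\in E}|f_{je}|\bigl(z_e(1-z_e)-x_e(1-x_e)\bigr).$$
Let $z$ minimize $\Psi=\sum_{j=0}^m\exp(\alpha g_j)$ over $K$. Since $\Psi(z)\le\Psi(x)=m+1$, we have $g_j(z)\le\alpha^{-1}\ln(m+1)$. Also $g_j(z)\ge\langle f_j,z-x\rangle-\eta\langle|f_j|,x\rangle$. Together these give the claimed inequalities.

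Suppose that $z$ is $\beta$-flexible, with witnesses $F$ and $W$. Put $\psi_j=\exp(\alpha g_j(z))$ and $h_j=\nabla g_j(z)$. Then $|h_{je}|\le2|f_{je}|$. Define
$$D_e=\sum_j\psi_j|f_{je}|\qquad\text{and}\qquad Q(y)=\sum_j\psi_j\langle h_j,y\rangle^2 .$$
Each $D_e$ is positive because of $f_0$. The quadratic form $Q$ is positive semidefinite, and its diagonal entry at $e$ is at most $4D_e$.

Equip $\mathbb R^F$ with the inner product $\sum_e D_ey_ey'_e$. With respect to it, $Q$ has trace at most $4|F|$. The values of $Q$ on an orthonormal basis of $W$ sum to at most this trace. So some $y\in W$ has $\sum_eD_ey_e^2=1$ and $Q(y)\le4\beta$. For this $y$,
$$\frac{d^2}{ds^2}\Psi(z+sy)\Big|_{s=0}=\alpha^2Q(y)-2\alpha\eta\sum_eD_ey_e^2\le\alpha(4\alpha\beta-2\eta)<0 .$$
Since $z+sy\in K$ for all small $s$ of either sign, this contradicts the minimality of $z$. ∎

We now show that slack on the side of the agents is enough to round without losing any full vertex.

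**Lemma 3.** *Let $\gamma\in(0,1)$. Let $x\in[0,1]^{A\times V}$ have row sums at most $1-\gamma$ and loads at most $1$, and let $f_1,\dots,f_m\in[-1,1]^{A\times V}$. There is a matching in the support of $x$ that covers every full vertex and whose indicator vector $z$ satisfies, for every $j$,*
$$\langle f_j,z-x\rangle\le\gamma\,\langle|f_j|,x\rangle+12\gamma^{-2}\ln(m+1).$$

*Proof.* Let $E$ be the support of $x$. Let $K$ consist of all $z\in[0,1]^E$ such that

- every load is at most $1$, and every vertex that is full in $x$ has load $1$;
- every row has sum at most $1-\gamma$ *or* has at most one positive entry.

The set $K$ is compact and contains $x$. Its integral points are matchings that cover the full vertices of $x$. By Lemma 2 with $\eta=\gamma$, it suffices to show that every non-integral $z\in K$ is $(4/\gamma)$-flexible.

Let $F=\{e:0<z_e<1\}$. Let $A_2$ be the set of agents with at least two positive entries. Their rows sum to at most $1-\gamma$, so all their positive entries lie in $F$. Let $A_1$ be the set of the other agents that have an entry in $F$; each has exactly one. Let $I$ be the set of vertices that have load $1$ in $z$ and an entry in $F$. All positive entries of such a vertex lie in $F$, and there are at least two of them. Therefore
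$$|F|\ge2|A_2|+|A_1|,\qquad|I|\le\sum_{e\in F}z_e\le(1-\gamma)|A_2|+|A_1|,\qquad|I|\le|F|/2 .\tag{1}$$

Let $W$ be the space of vectors supported on $F$ that sum to zero on every row of $A_2$ and every column of $I$. A short step in $W$ stays in $K$. Indeed, it preserves the support, the row sums of $A_2$, and all loads equal to $1$, and the remaining loads stay below $1$.

The dimension of $W$ is at least $d=|F|-|A_2|-|I|$. The first two estimates in (1) give $d\ge\gamma|A_2|$. With the third, we obtain
$$|F|=d+|A_2|+|I|\le d+d/\gamma+|F|/2 .$$
Hence $|F|\le4d/\gamma$, as required. ∎

### 3.3 Arbitrary Topology

We can now combine the plan with the rounding.

*Proof of Theorem 1.* Let $\gamma=\varepsilon/3$, and take $x$ and $t$ from Lemma 1 with $\tau=1-\gamma$. All forecasts below refer to this $x$.

For an agent $a$ and distinct vertices $u,v$, define
$$\delta_b(w)=\frac{c_{ab}(u,w)-c_{ab}(v,w)}{\lambda_a(u,v)}\in[-1,1]\qquad(b\in M_a,\ w\in V).$$
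The triple $(a,u,v)$ yields a vector $f\in[-1,0]^{A\times V}$, with $f_{bw}=(\delta_b(w)-1)/2$ for $b\in M_a$ and $f_{bw}=0$ otherwise. There are fewer than $n^3$ triples. Apply Lemma 3 to these vectors to get a matching $z$.

Place the matched agents according to $z$. Then let the unmatched agents, one at a time, take an available vertex of lowest forecast. Call the resulting allocation $\pi$. Order the agents as follows: the matched agents come first, by nondecreasing $t_{\pi(a)}$, and the unmatched agents follow in the order in which they chose.

**Claim 1.** *If $v$ is empty or is occupied by an agent later than $a$, then $\widehat C_a(\pi(a))\le\widehat C_a(v)$.*

*Proof.* If $a$ is unmatched, then $v$ was available when she chose. Suppose that $a$ is matched, so that $x_{a\pi(a)}>0$, and that $\widehat C_a(v)<\widehat C_a(\pi(a))$. By Lemma 1, $v$ is full and $t_v<t_{\pi(a)}$. So $z$ covers $v$, and its occupant is earlier than $a$, a contradiction. ◀

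**Claim 2.** *For every agent $a$ and all distinct vertices $u,v$,*
$$C_a(u)-C_a(v)\le\widehat C_a(u)-\widehat C_a(v)+\bigl(\varepsilon|M_a|+648\,\varepsilon^{-2}\ln n\bigr)\lambda_a(u,v).$$

*Proof.* Let $\delta$ and $f$ belong to the triple $(a,u,v)$. An unmatched agent $b\in M_a$ has $\delta_b(\pi(b))-1\le0$, wherever she is placed. Using this and $\langle|f|,x\rangle\le|M_a|$, we get
$$\begin{aligned}
\sum_{b\in M_a}\delta_b(\pi(b))&\le|M_a|+2\langle f,z\rangle\\
&\le|M_a|+2\langle f,x\rangle+2\gamma|M_a|+72\gamma^{-2}\ln n\\
&=\sum_{b\in M_a}\sum_{w\in V}\delta_b(w)x_{bw}+3\gamma|M_a|+72\gamma^{-2}\ln n .
\end{aligned}$$
The equality holds because each row of $x$ sums to $1-\gamma$. Now substitute $\gamma=\varepsilon/3$, multiply by $\lambda_a(u,v)$, and add $c_a(u)-c_a(v)$ to both sides. ◀

Let $u=\pi(a)$, and let $v$ be empty or occupied by a later agent. The two claims and Observation 1 give
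$$\operatorname{gain}_a(v)\le\bigl(\varepsilon|M_a|+648\,\varepsilon^{-2}\ln n+2\bigr)\lambda_a(u,v)\le r_a\lambda_a(u,v).$$
So nobody $r$-prefers an empty vertex or the location of a later agent. ∎

Balancing the two error terms gives a uniform bound.

**Corollary 1.** *Every pairwise allocation game, and in particular every distance preservation game, has an allocation that is stable up to $O(\Delta^{2/3}\log^{1/3}n)$ agents.*

*Proof.* If $\Delta\ge\ln n$, take $\varepsilon=(\ln n/\Delta)^{1/3}$ in Theorem 1. Otherwise, let the agents in turn take an available vertex that minimizes $c_a$. This allocation is stable up to $\Delta\le\Delta^{2/3}\ln^{1/3}n$ agents. ∎

### 3.4 Restricted Topology

Stopping early is unnecessary when the topology has few essentially different locations. Let $D$ be its diameter. A *$(T,\rho)$-partition* divides $V$ into at most $T$ classes and assigns a number $\theta(I,J)\in[0,D]$ to each pair of classes, so that $|\operatorname{dist}(u,w)-\theta(I,J)|\le\rho$ for all distinct $u\in I$ and $w\in J$.

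**Theorem 2.** *If the topology of a distance preservation game has a $(T,\rho)$-partition, then some allocation is stable up to*
$$O\bigl(\sqrt{\Delta\log(kT)}+T+\rho\Delta/D\bigr)$$
*agents with respect to the constant scale $D$.*

*Proof.* Let $\Lambda=\ln(2kT^2)$. If $\Delta\le\Lambda$, every allocation meets the bound, so assume $\Delta>\Lambda$.

Consider the auxiliary game with $c_a=0$ and $c_{ab}(u,w)=|d_a(b)-\theta(I,J)|$ for $u\in I$ and $w\in J$. We also write $c_{ab}(I,J)$ for this value. The auxiliary game has scale $D$, and its gains differ from the true gains by at most $2\rho\Delta$. It therefore suffices to make it stable up to $O(\sqrt{\Delta\Lambda}+T)$ agents.

Apply Lemma 1 to it with $\tau=1$. The forecasts are constant on classes. Put $\bar x_{aI}=\sum_{u\in I}x_{au}$ and $t_I=\max_{u\in I}t_u$, and call a class full if all its vertices are. Lemma 1 gives
$$\bar x_{aI}>0\ \text{ and }\ \widehat C_a(J)<\widehat C_a(I)\quad\Longrightarrow\quad t_J<t_I\ \text{ and }J\text{ is full}.\tag{2}$$

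Let $K$ be the polytope of nonnegative matrices, supported within the support of $\bar x$, whose rows sum to $1$ and whose column $I$ sums to at most $|I|$, with equality for full classes. If a point of $K$ has a set $F$ of fractional entries, then at most $|F|/2$ rows and at most $T$ columns meet $F$. Preserving their sums leaves a space of dimension at least $|F|/2-T$. Hence the point is $4$-flexible whenever $|F|\ge4T$.

For each agent $a$ and classes $I,J$, define a vector $f$ by $f_{bL}=(c_{ab}(I,L)-c_{ab}(J,L))/D$ for $b\in M_a$, and by $0$ otherwise. Apply Lemma 2 with $\beta=4$ and $\eta=\sqrt{\Lambda/\Delta}$. It gives $z'\in K$ with fewer than $4T$ fractional entries and $\langle f,z'-\bar x\rangle\le13\sqrt{\Delta\Lambda}$ for all these $f$. The constraints of $K$ are totally unimodular. So some integral $z\in K$ agrees with $z'$ on all integral entries of $z'$, and
$$\langle f,z-\bar x\rangle\le13\sqrt{\Delta\Lambda}+4T.\tag{3}$$

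Place the agents in the classes prescribed by $z$, arbitrarily within each class. Order them by the value $t_I$ of their class. By (2), the conclusion of Claim 1 holds. By (3) and Observation 1, a move to an empty vertex or to the location of a later agent gains at most $(13\sqrt{\Delta\Lambda}+4T+2)D$. ∎

Recall that a graph has *neighborhood diversity* at most $T$ if its vertices split into $T$ classes of pairwise twins.

**Corollary 2.** *Distance preservation games on topologies of bounded neighborhood diversity have allocations that are stable up to $O(\sqrt{\Delta\log k})$ agents. The same bound holds on paths and cycles with respect to the constant scale $D$.*

*Proof.* We may assume $\Delta\ge1$. In the first case, the twin classes form a $(T,0)$-partition. Both $T$ and $D$ are bounded, so the scales $D$ and $\operatorname{dist}$ differ by a bounded factor. On a path or a cycle, take $T=\lceil\sqrt\Delta\rceil$ intervals of nearly equal size, and let $\theta$ be the distance between representatives. Then $\rho\le2n/T=O(D/\sqrt\Delta)$. ∎

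## 4 Lower Bounds

We first show that the logarithm in Theorem 1 is necessary. The construction realizes the idea of [5, Proposition 5.1] with distances in a random graph.

**Theorem 3.** *Let $n$ be sufficiently large, let $\Delta\le\sqrt n$ be a positive even integer, and put $s=\lfloor\frac18\min\{\Delta,\sqrt{\Delta\ln n}\}\rfloor$. There is a distance preservation game on an $n$-vertex graph of diameter $2$, with all $|M_a|=\Delta$, in which no allocation is jump stable up to $r$ agents for any $r<s/2$.*

*Proof.* We use the estimate
$$\Pr\bigl[\operatorname{Bin}(\Delta,\tfrac12)\ge\Delta/2+s\bigr]\ge\tfrac1{15}e^{-16s^2/\Delta},$$
which holds for even $\Delta$ and integers $0\le s\le\Delta/8$ [26, Proposition 7.3.2]. For our $s$, the right-hand side is at least $p=n^{-1/4}/15$.

Draw a uniformly random graph on $n$ vertices. We require that, for all disjoint $\Delta$-sets $S,S'$, some vertex outside $S\cup S'$ has at least $\Delta/2+s$ neighbors in $S$, and some vertex outside $S\cup S'$ has at most $\Delta/2-s$. This fails with probability at most $2n^{2\Delta}(1-p)^{n-2\Delta}=o(1)$. The diameter is $2$ with probability $1-o(1)$. Fix a graph with both properties.

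Take two groups $P$ and $Q$ of $\Delta$ agents each. Everyone in $P$ wants distance $1$ from everyone in $Q$, and everyone in $Q$ wants distance $2$ from everyone in $P$. In any allocation, each pair in $P\times Q$ contributes exactly $1$ to the total cost. So some agent has cost at least $\Delta/2$. By the choice of the graph, there is an empty vertex where her cost would be at most $\Delta/2-s$. She gains at least $s$ by a jump of length at most $2$. ∎

All remaining constructions use a complete bipartite topology with sides $V^+$ and $V^-$, and ideal distances in $\{1,2\}$. Let $s_a\in\{+1,-1\}$ denote the side of agent $a$. For $b\in M_a$, put $J_{ab}=+1$ if $d_a(b)=2$, and $J_{ab}=-1$ if $d_a(b)=1$. The *field* of $a$ is
$$h_a=\sum_{b\in M_a}J_{ab}s_b .$$
We describe preferences by writing down the fields. The cost of $a$ is $(|M_a|-s_ah_a)/2$, which gives three facts.

- A move within a side gains nothing.
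- A jump to the other side has length $1$ and gains $-s_ah_a$.
- A swap with an agent $b$ on the other side has length $1$. It gains exactly $-s_ah_a$ if $b\notin M_a$, and an amount within $1$ of this otherwise.

A *mirror* of $a$ is a new agent $\bar a$ with field $h_{\bar a}=-h_a$, about whom nobody cares.

The jump part of the next theorem is essentially the Gale–Berlekamp example of [5, Theorem 2.8]. Swaps need a further idea, because dissatisfied agents must appear on both sides. Mirrors provide this.

**Theorem 4.** *There is a constant $c>0$ such that, for every sufficiently large $\Delta$, some distance preservation game on a complete bipartite graph, with all $|M_a|=\Delta$, has no allocation that is swap stable up to $c\sqrt\Delta$ agents. The same statement holds for jump stability.*

*Proof.* Let $B$ be a uniformly random $\Delta\times\Delta$ sign matrix. For fixed $\eta\in(0,1)$, put $\kappa(\eta)=8^{-1/\eta}/2$. With probability $1-o(1)$, the following holds:

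> $(*_\eta)$ For every sign vector $y$, each of $By$ and $B^{\mathsf T}y$ has at most $\eta\Delta$ entries of absolute value at most $\kappa(\eta)\sqrt\Delta$.

Indeed, a sum of $\Delta$ random signs takes each value with probability at most $1/\sqrt\Delta$, and its possible values are spaced by $2$. For large $\Delta$, each entry is therefore that small with probability at most $2\kappa(\eta)$. The entries of $By$ are independent, as are those of $B^{\mathsf T}y$. A union bound over $y$ and over sets of entries bounds the failure probability by $2\cdot4^\Delta\cdot8^{-\Delta}$.

The operator norm of $B$ is at most $3\sqrt\Delta$ with probability $1-o(1)$ [27]. Choose a constant $\eta$ with $12\sqrt{2\eta}<\kappa(1/2)$. Fix a matrix $B$ that satisfies $(*_{1/2})$, $(*_\eta)$, and the norm bound. Let $r=\kappa(\eta)\sqrt\Delta-1$.

Take two groups $P$ and $Q$ of $\Delta$ *main* agents each, with field vectors $h_P=Bs_Q$ and $h_Q=-B^{\mathsf T}s_P$. In any allocation, the vector $h$ of the main agents' fields satisfies
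$$\sum_{a\in P\cup Q}s_ah_a=0,\qquad\|h\|_1\ge\kappa(1/2)\Delta^{3/2},\qquad\|h\|_2\le3\sqrt2\,\Delta .$$
Let $U$ be the set of main agents with $s_ah_a<0$. The identity gives $\|h\|_1=2\sum_{a\in U}|h_a|\le2\sqrt{|U|}\,\|h\|_2$. By the choice of $\eta$, it follows that
$$|U|>4\eta\Delta.\tag{4}$$
Call a main agent *weak* if $|h_a|\le r+1$, and *strong* otherwise. By $(*_\eta)$, the number $\omega$ of weak agents is at most $2\eta\Delta$.

For jumps, use the topology $K_{2\Delta,2\Delta}$ with only the main agents. Every agent has an empty vertex on the other side. By (4), some strong agent lies in $U$, and she gains more than $r$ by jumping.

For swaps, use the same topology and add a mirror for every main agent. All vertices are now occupied. Suppose that an allocation is swap stable up to $r$ agents. Then one side contains no agent with $-s_ah_a>r+1$. By the symmetry that exchanges the sides, we may assume that this side is $V^+$.

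Consider a strong agent and her mirror. The one with negative field must be in $V^-$, so the pair has at most one member in $V^+$. If it has exactly one, then both members are on the side of their field, and the main agent is not in $U$. There are $2\Delta$ pairs and $2\Delta$ agents in $V^+$, and only the $\omega$ weak pairs can have two members there. So at most $\omega$ strong pairs have no member in $V^+$. Hence $|U|\le2\omega\le4\eta\Delta$, contradicting (4). ∎

## 5 Computational Complexity

We now prove the conjecture of [14] on exact stability. The jump case is close to the known hardness of directed anti-coordination games [22]. The swap case again uses mirrors.

**Theorem 5.** *Deciding whether a distance preservation game has a jump stable allocation is NP-complete, and so is deciding whether it has a swap stable allocation. Both statements hold on complete bipartite graphs with $\Delta\le3$ and ideal distances in $\{1,2\}$.*

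*Proof.* Both properties of an allocation can be checked in polynomial time. We reduce from the NP-complete problem of $2$-coloring a $3$-uniform hypergraph with no monochromatic edge [25].

For each vertex $x$ of the hypergraph, create agents $x$ and $x'$ with $h_x=s_{x'}$ and $h_{x'}=s_x$. For each edge $\{x,y,z\}$, create agents $p$ and $q$ with
$$h_p=s_q+s_x-s_y,\qquad h_q=-s_p+s_y-s_z .$$
All fields are odd. Call $a$ *content* if $s_ah_a\ge1$. Otherwise $s_ah_a\le-1$, and $a$ is *discontent*.

**Claim 3.** *Some choice of signs makes everyone content if and only if the hypergraph is $2$-colorable.*

*Proof.* If $s_x=s_y=s_z$ for an edge, then $p$ needs $s_p=s_q$ and $q$ needs $s_q=-s_p$. So signs that make everyone content give a proper coloring.

Conversely, take a proper coloring and set $s_{x'}=s_x$. Consider an edge. If $s_x\ne s_y$, then $s_p=s_x$ makes $p$ content regardless of $s_q$, and $q$ follows her field. Otherwise $s_y\ne s_z$. Then $s_q=s_y$ makes $q$ content regardless of $s_p$, and $p$ follows her field. ◀

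For jumps, use $K_{k,k}$, where $k$ is the number of agents. An allocation is jump stable exactly when everyone is content.

For swaps, take two disjoint copies of the agents, and give every agent a mirror, which we count in her copy. Let $N$ be the number of agent–mirror pairs, and use $K_{N,N}$.

If the hypergraph is $2$-colorable, make everyone content and put each mirror opposite her original. This fills both sides exactly, and no swap has positive gain.

Otherwise, consider any allocation. Each copy contains a discontent agent. Exactly $N$ agents have a positive field and exactly $N$ agents are in $V^+$, so the two sides contain equally many discontent agents. Pick one discontent agent from each copy. If they are on the same side, take a discontent agent from the other side, and let her replace the one from her own copy. We now have two discontent agents on different sides and in different copies. Neither cares about the other, so both gain by swapping. ∎

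Our last result explains the use of a fixed-point theorem. We reduce from Pure-Circuit, which is PPAD-complete [16]. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that all gates are satisfied:

- A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, then $w=1$. If some input is $1$, then $w=0$.
- A PURIFY gate has input $u$ and outputs $v,w$. At least one output lies in $\{0,1\}$. If $u\in\{0,1\}$, then $v=w=u$.

We replace each node by a population of agents, as is common for Lipschitz games [5, 18].

**Theorem 6.** *Finding an allocation of a distance preservation game that is jump stable up to $r_a=|M_a|/7$ agents is PPAD-hard. This holds on complete bipartite graphs, for games in which Theorem 1 with $\varepsilon=1/14$ guarantees such an allocation.*

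*Proof.* Let the circuit have $N$ nodes. Put $m=CN$, for a large even constant $C$, and $L=Nm$. Create a population of $m$ agents for each node, and also $4L+1$ *anchors*. Let $|V^-|=L$ and $|V^+|=k=5L+1$.

The field of an anchor is the sum of the signs of all other anchors. Let $S_u$ be the sum of the signs in the population of node $u$, and let $Z_j$ be the sum of the signs of the first $j$ anchors. All agents of a population have the same field:

- for the output of a NOR gate with inputs $u,v$, it is $-S_u-S_v-Z_m$;
- for the two outputs of a PURIFY gate with input $u$, it is $S_u+Z_{m/2}$ and $S_u-Z_{m/2}$, respectively.

Every relationship set has size at least $m$. For large $C$ we have $700\cdot14^2\ln(6Nm+1)\le m/14$, so Theorem 1 guarantees a solution.

Consider any solution. An anchor in $V^-$ would have field at least $2L=|M_a|/2$, and she would $r$-prefer an empty vertex of $V^+$. So all anchors are in $V^+$, and $Z_j=j$. Consequently, every other agent has an empty vertex on the opposite side. Her tolerance is at most $3m/7<m/2$. Thus a population whose field has absolute value at least $m/2$ lies entirely on the side of that field.

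Give node $u$ the value $1$ if $S_u=m$, the value $0$ if $S_u=-m$, and $\bot$ otherwise. At a NOR gate, the field is $m$ if both inputs are $0$, and at most $-m$ if some input is $1$. At a PURIFY gate, the two fields differ by $m$, so one has absolute value at least $m/2$. If $S_u=\pm m$, then both do, and both have the sign of $S_u$. So all gates are satisfied. ∎

## 6 Discussion

Exact stability can fail with two agents and is hard to decide. Nevertheless, when every agent has many more than $\log n$ relationships, some allocation is stable up to a vanishing fraction of them, on any topology. We end with three directions.

**The right exponent.** The exponent $2/3$ balances two losses. Stopping $\gamma$ early leaves about a $\gamma$-fraction of the agents unpredicted, while a smaller $\gamma$ makes the rounding less accurate. An improvement along these lines would have to forecast the choices of the last agents as well.

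> **Open Problem 1.** Does every distance preservation game have an allocation that is stable up to $\sqrt\Delta\cdot\operatorname{polylog}n$ agents?

**Sparse interactions.** Theorem 1 measures the error against the number of agents that $a$ cares about. This suits distance preservation games, where all of them affect her cost. In seat arrangement on a graph of small degree, only a few do at any time, and the bound can be vacuous. A guarantee in terms of the degree of the seating graph would be valuable.

**Exact stability on paths.** Deligkas et al. [14] ask whether stable allocations always exist on paths under "at least" or "at most" distances. For jumps under "at least" distances, they do not. Take a path with $n\ge6$ vertices and three cyclically ordered agents, each wanting distance at least $n$ from the next. In a jump stable allocation, all vertices beyond an agent, as seen from her target, are occupied. So everyone is on one of the two outermost vertices at some end. Two agents then share an end, and one of them is the target of the other. That other agent gains by jumping to the fourth vertex from this end. We do not settle the remaining three cases.
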